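# The Complexity of Particle-based Stochastic Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a loss with an intractable gradient can be minimised when the gradient is supplied by a persistent sampler. We assume a smooth, strongly convex loss and a sampler that relaxes in $\tau$ steps, with no joint contractivity condition. For deterministic optimisers of the mean-field system, the optimal dimension-free number of sampler steps to reach relative error $\varepsilon$ is
$$\tau\sqrt{\kappa}\;2^{\Theta(\log^*\kappa)}\log(1/\varepsilon),$$
where $\kappa$ is the condition number and $\log^*$ is the iterated logarithm. Nesterov's rate is therefore unattainable, although by an extremely slowly growing factor. A multilevel optimiser attains the bound, and its particle error is uniform in time. We also show that time-homogeneous single-loop methods need order $\tau\kappa$ steps per constant-factor error reduction, and that nested loops of any fixed length need order $\tau\sqrt\kappa\log\kappa$.

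## 1 Introduction

Maximum marginal likelihood estimation (MMLE), the training of energy-based models and the fine-tuning of generative models all involve a gradient $\nabla\ell(\theta)=\mathbb E_{\pi_\theta}[F(\theta,X)]$ in which $\pi_\theta$ is accessible only through a Markov process. Nested-loop methods let this process settle after each parameter update (Atchadé et al., 2017; De Bortoli et al., 2021). Single-loop methods advance the parameter and a cloud of particles together (Tieleman, 2008; Kuntz et al., 2023; Lim et al., 2024; Marion et al., 2025).

Zhang and Akyildiz (2026) introduced a framework in which an arbitrary optimiser drives an arbitrary diffusion sampler. They proved exponential convergence under a joint contractivity assumption, and showed by example that a stable optimiser and a stable sampler can form an unstable pair. Since their framework leaves the optimiser free, it poses a natural question. If one knows only that the loss is well behaved and that the sampler mixes, what is the best optimiser, and how fast is it?

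One might expect Nesterov's $\sqrt\kappa$ iterations, each costing one relaxation time. We show that the answer is different. Our contributions are as follows.

**(C1)** We construct an optimiser that reduces the error by a constant factor every $\tau\sqrt\kappa\,2^{O(\log^*\kappa)}$ sampler steps. It needs no joint contractivity, and we bound its finite-particle error.

**(C2)** We prove that every deterministic optimiser needs $\tau\sqrt\kappa\,2^{\Omega(\log^*\kappa)}$ steps per constant factor, even with infinitely many particles and a Gaussian sampler. This is our main result.

**(C3)** We prove that time-homogeneous single-loop and nested-loop methods are both suboptimal, whatever auxiliary variables they carry.

Section 2 gives background and related work, and Section 3 defines the system and our assumptions. Section 4 states the results and Section 5 describes the optimiser. Proofs are in Appendix A.

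### 1.1 Notation

We write $\Theta=\mathbb R^{d_\theta}$, $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and $W_1$ for the 1-Wasserstein distance. The number $\log^*x$ counts how many times $\log_2$ must be applied to $x$ to obtain a value at most $1$. The letter $C$ denotes universal constants.

## 2 Background

### 2.1 Stochastic Optimisation with Intractable Gradients

We minimise $\ell:\Theta\to\mathbb R$, where
$$\nabla\ell(\theta)=\int F(\theta,x)\,\pi_\theta(\mathrm dx).$$
A sampler is a family of Markov kernels $P_\theta$ on states $z=(x,v)$, whose invariant laws $\nu_\theta$ have $x$-marginal $\pi_\theta$. For example, $P_\theta$ may be a Metropolis kernel, or the transition kernel of a Langevin diffusion of any order over one time step. When the sampler has law $\nu$, the available gradient is
$$G_\nu(\theta)=\int F(\theta,x)\,\nu(\mathrm dz).$$

### 2.2 Related Work

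With exact gradients, the complexity is of order $\sqrt\kappa\log(1/\varepsilon)$ (Nemirovski and Yudin, 1983; Nesterov, 2018). Accelerated methods accumulate gradient errors (Schmidt et al., 2011; Devolder et al., 2014). The usual remedy is an inner loop lasting logarithmically many relaxation times, as in the bilevel method of Ji and Liang (2023). Ji et al. (2022) compare loop lengths for particular bilevel algorithms. Hauswirth et al. (2021) give sufficient time-scale separations for optimisers driving a stable plant, and Beznosikov et al. (2023) obtain acceleration for Markovian noise whose kernel does not depend on $\theta$. To our knowledge, it was not known whether the logarithmic overhead of the inner loop can be removed in our setting.

Our optimiser applies the accelerated proximal scheme of Monteiro and Svaiter (2013) recursively. It also uses the regularisation technique of Allen-Zhu (2018) and Lan et al. (2023) to make gradients small. Carmon et al. (2022) remove a different logarithm from accelerated proximal methods.

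Our lower bound starts from the classical resisting oracle for smoothed maxima (Guzmán and Nemirovski, 2015; Drori and Taylor, 2022). Its new ingredient is Lemma A.2, which gains a constant factor and can be iterated. The proof of (C3) extends the gain-margin argument of Ugrinovskii et al. (2023), which treats exact gradients and builds on Khargonekar and Tannenbaum (1985).

## 3 Optimisers Driven by a Persistent Sampler

### 3.1 The mean-field system

Starting from $(\theta_0,\nu_0)$ and $g_0=G_{\nu_0}(\theta_0)$, round $k\ge1$ consists of
$$\theta_k=\Psi_k(g_0,\dots,g_{k-1}),\qquad \nu_k=\nu_{k-1}P_{\theta_k},\qquad g_k=G_{\nu_k}(\theta_k).\tag{1}$$
An *optimiser* is any sequence of deterministic maps $\Psi_k$. These may depend on $\theta_0$, the dimension and the constants below. This includes the dynamics of Zhang and Akyildiz (2026) with the parameter updated on a time grid, however fine. It also includes nested loops, adaptive step sizes and quasi-Newton methods.

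**A1 (Loss).** *The loss is $\mu$-strongly convex and $\nabla\ell$ is $L$-Lipschitz.*

**A2 (Sampler).** *There are an integer $\tau\ge1$ and a function $D(\theta,\nu)\in[0,\infty]$ such that, for all $\theta,\theta',\nu$,*
$$\|G_\nu(\theta)-\nabla\ell(\theta)\|\le D(\theta,\nu),\qquad D(\theta,\nu P_\theta^\tau)\le\tfrac12D(\theta,\nu),$$
$$D(\theta',\nu)\le D(\theta,\nu)+L\|\theta'-\theta\|.$$

We call $D$ the *lag*. It bounds the gradient bias, halves every $\tau$ steps at a frozen parameter, and grows when the parameter moves. Typically it is a multiple of $W_1(\nu,\nu_\theta)$; see Appendix B.

We write $\theta_\star$ for the minimiser and $\kappa=L/\mu$. Note that $L$ bounds both the curvature of the loss and the sensitivity of the sampler. No smallness condition links $\mu$, $L$ and $\tau$.

### 3.2 Particle approximation

The particle system replaces $\nu_k$ by the empirical law of $N$ particles, which move conditionally independently under $P_{\theta_k}$.

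**A3 (Particle fluctuation).** *There is $\xi\ge0$ with the following property. If $N$ particles with empirical law $\nu$ each take $\tau$ steps of $P_\theta$, then their new empirical law $\nu'$ satisfies $\|D(\theta,\nu')\|_{L^2}\le\frac12D(\theta,\nu)+\xi$.*

Appendix B gives conditions under which $\xi=2\sigma/\sqrt N$. For the mean-field system we set $\xi=0$.

## 4 Analysis

**Theorem 1 (Upper bound).** *Suppose A1–A2 hold, together with A3 if particles are used. The optimiser of Section 5 runs in epochs of at most $C\tau\sqrt\kappa\,2^{17\log^*\kappa}$ rounds. Its parameter after $s$ epochs satisfies*
$$\|\theta^{(s)}-\theta_\star\|_{L^2}\le4^{-s}\Big(\|\theta_0-\theta_\star\|+\frac C\mu\|D(\theta_0,\nu_0)\|_{L^2}\Big)+\frac{C\xi}{\mu}.$$

The proof is in Appendix A.1. A constant gradient bias of size $\xi$ would already cause an error of order $\xi/\mu$, and acceleration enlarges this by at most a universal factor.

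**Theorem 2 (Lower bound).** *Let $\kappa\ge24$, $\bar k\ge1$ and $d_\theta\ge(\bar k+1)(\log^*\kappa+3)$. For every optimiser there is a problem satisfying A1–A2, with $\nu_0=\nu_{\theta_0}$ and $D(\theta_0,\nu_0)=0$, on which (1) gives*
$$\|\theta_{\bar k}-\theta_\star\|\ge\frac13\exp\Big(-\frac{30\,\bar k}{\tau\sqrt\kappa\;2^{\frac14\log^*\kappa}}\Big)\|\theta_0-\theta_\star\|>0.$$
*The sampler is an Ornstein–Uhlenbeck diffusion observed at integer times, $F$ is Lipschitz in $x$, and $D$ is a multiple of a Wasserstein distance.*

The proof is in Appendix A.2. To combine the theorems, let $\mathsf T(\varepsilon)$ be the least $k$ such that, in every dimension, some optimiser guarantees $\|\theta_k-\theta_\star\|\le\varepsilon\|\theta_0-\theta_\star\|$ in (1) on all problems satisfying A1–A2 with zero initial lag.

**Corollary 1 (Minimax complexity).** *For $\kappa\ge24$ and $\varepsilon\le1/9$,*
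$$\frac1{60}\,2^{\frac14\log^*\kappa}\le\frac{\mathsf T(\varepsilon)}{\tau\sqrt\kappa\log(1/\varepsilon)}\le C\,2^{17\log^*\kappa}.$$

**Remark 1.** The iterated logarithm has a simple origin. Over a horizon of $n$ relaxation times, the momentum steps of an accelerated method exceed its gradient steps by a power of $n$. After such a step, the lag masks the gradient for about $\log n$ relaxation times. Momentum must therefore be applied in rare jumps, and this costs a constant factor. Between jumps, the same difficulty recurs with horizon $\log n$. ⋄

We next compare with the two standard designs. A *fixed-loop optimiser* has a finite-dimensional state $\vartheta=(\theta,m)$. It holds $\theta$ for $T$ rounds, forms a fixed convex combination $g$ of the $T$ gradients, and updates $\vartheta\leftarrow\Psi(\vartheta,g)$. We require that $\Psi((\theta,0),0)=(\theta,0)$ for all $\theta$, and that $\Psi$ is differentiable at the origin. Gradient descent, heavy ball, Nesterov's method and Adam with constant hyperparameters are examples.

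Consider the scalar Gaussian MMLE problems with negative joint log-density
$$E(\theta,x)=\tfrac h2\theta^2+\tfrac12(x-\sqrt\beta\,\theta)^2,\qquad h\in[\mu,L],\quad\beta\in[0,L],\tag{2}$$
and $F=\partial_\theta E$. Let $P_\theta$ be the overdamped Langevin diffusion run for time $1/\tau$. Then $\theta_\star=0$, and A1–A2 hold with $D=\sqrt\beta\,|\mathbb E_\nu X-\sqrt\beta\,\theta|$.

We say that the optimiser has *rate* $r>0$ on such a problem if, from $\vartheta=(\theta_0,0)$ and $\nu_0=\nu_{\theta_0}$, the quantity $e^{rk}|\theta_k/\theta_0|$ is bounded uniformly in $k$ and in small $\theta_0\ne0$.

**Theorem 3 (Fixed loops are suboptimal).** *Let $\kappa\ge24$. If a fixed-loop optimiser has rate $r$ on every problem (2), then*
$$r\le\min\Big\{\frac3{T\sqrt\kappa},\ \frac{14\,(e^{T/\tau}-1)}{T\kappa}\Big\}.$$
*In particular, $r\le25/(\tau\kappa)$ if $T\le\tau$, and $r\le28/(\tau\sqrt\kappa\log\kappa)$ for every $T$.*

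The proof is in Appendix A.3.

## 5 A Multilevel Optimiser

Let $J$ be the least integer with $4^J\mu\ge32L$, and set $m_j=4^{J-j}\mu$ for $0\le j\le J$. A *level-$j$ objective* is, up to a constant, a function
$$f(x)=\ell(x)+\tfrac12(m_j-\mu)\|x\|^2-\langle b,x\rangle,\qquad x\in\Theta,$$
where $b$ is known to the optimiser. It is $m_j$-strongly convex, and we write $x_f$ for its minimiser. At the current parameter, $\widehat\nabla f$ denotes $\nabla f$ with $\nabla\ell$ replaced by the latest $g_k$.

The instruction $\mathrm{Hold}(x,n)$ keeps the parameter at $x$ for $n\tau$ rounds. Each routine below starts at the current parameter $x_0$ and leaves the parameter at its output.

**$\mathrm{Accelerate}_j(f)$, for $j\ge1$.** Set
$$i=\lfloor\log_2j\rfloor,\quad c=m_i-m_j,\quad K=2^{j-i+9},\quad a_k=\frac k{2c},\quad A_k=\frac{k(k+1)}{4c},\quad z_0=x_0.$$
Perform the following steps for $k=0,\dots,K-1$, and output $x_K$.

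1. Set $y_k=(A_kx_k+a_{k+1}z_k)/A_{k+1}$ and $\mathrm{Hold}(y_k,30j)$.
2. Set $x_{k+1}=\mathrm{Solve}_i(f+\frac c2\|\cdot-y_k\|^2)$ and $\mathrm{Hold}(x_{k+1},30j)$.
3. Set $z_{k+1}=z_k-a_{k+1}\widehat\nabla f(x_{k+1})$.

**$\mathrm{Solve}_j(f)$, for $j\ge1$.** Set $x=\mathrm{Accelerate}_j(f)$ and output $\mathrm{Solve}_{j-1}(f+\frac32m_j\|\cdot-x\|^2)$.

**$\mathrm{Solve}_0(f)$.** Set $x=x_0-\widehat\nabla f(x_0)/m_0$, perform $\mathrm{Hold}(x,1)$, and output $x$.

An epoch is one call of $\mathrm{Accelerate}_J(\ell)$. The schedule is fixed in advance and all updates are linear. The choice of $i$ ensures that the holds take at most a constant multiple of the time spent in the inner call.

## 6 Conclusion

A persistent sampler changes the complexity of smooth, strongly convex optimisation by the factor $\tau\,2^{\Theta(\log^*\kappa)}$. A multilevel schedule attains this under separate assumptions on the loss and the sampler. Fixed-loop optimisers cannot attain it.

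### 6.1 Limitations and Future Work

Our constants are very large, and we make no claim of practical superiority. The constant in the exponent is located only between $1/4$ and $17$. Theorem 2 concerns deterministic optimisers in high dimension that observe one mean-field sampler through $G_\nu$, so it leaves randomised optimisers open. We count sequential sampler steps rather than total work over all particles, and we assume exactly invariant kernels.

# Appendix

## A Proofs of main results

### A.1 Proof of Theorem 1

We work in the Hilbert space of square-integrable $\Theta$-valued random variables. Thus, in this subsection, norms are $L^2$ norms, and inner products and values of objectives include an expectation. Strong convexity and smoothness hold with unchanged constants.

Let $\Delta$ be the $L^2$ norm of the current lag, so that $\|\widehat\nabla f-\nabla f\|\le\Delta$. By A2 and A3, applied conditionally on the past, $\mathrm{Hold}(x',n)$ started from $x$ results in the lag
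$$\Delta'\le2^{-n}\big(\Delta+L\|x'-x\|\big)+2\xi.\tag{3}$$

Define $B_j=2^{20j+2}$. For $j\ge1$, define $C_j=2^{18}(1+2^{(i-j)/2}B_i)$, where $i=\lfloor\log_2j\rfloor$. Since $i<j$, we have $C_j\le B_j/2$. Since $B_i\le4j^{20}$, we also have $\sup_jC_j<\infty$.

**Lemma A.1.** *Let $f$ be a level-$j$ objective. At the start of a call, put $m=m_j$, $R=\|x_0-x_f\|$, $w=\Delta+4\xi$ and $\bar w=w+mR/B_j$. Write $x'$ for the output and $\Delta'$ for the final lag.*

*(a) For $\mathrm{Accelerate}_j$, we have $\|x'-x_f\|\le2^{-7}R+2^{-8}C_jw/m$ and $\Delta'\le\bar w/8+2\xi$.*

*(b) For $\mathrm{Solve}_j$, we have $\|\nabla f(x')\|+\Delta'\le mR/8+B_jw$.*

*Proof.* For $j=0$, the map $\nabla f-m_0\,\mathrm{id}$ is $L$-Lipschitz and $m_0\ge32L$. Hence $\|x'-x_0\|\le2R+\Delta/m_0$ and $\|\nabla f(x')\|\le\Delta+L\|x'-x_0\|$. Together with (3), this gives (b).

Let $j\ge1$ and assume (b) at all lower levels. Put $M=m_i=4^{j-i}m$. Then
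$$\tfrac34M\le c\le M,\qquad a_k^2\le A_k/c,\qquad2^{16}\le mA_K\le2^{18}.$$
We use the standard fact that the minimiser of $f+\frac c2\|\cdot-y\|^2$ is within $\|y-x_f\|$ of $y$, for any $c>0$.

*Part (a).* We show, by induction over the holds in steps 1 and 2, that each ends with lag at most $\bar w/8+2\xi\le\bar w$. Alongside this we bound
$$V_k^2=2A_k\big(f(x_k)-f(x_f)\big)+\|z_k-x_f\|^2,\qquad V_0=R.$$

Put $u=\nabla f(x_{k+1})$ and $r=u+c(x_{k+1}-y_k)$. Let $\rho$ be the distance from $y_k$ to the minimiser of the inner objective. If the first hold of iteration $k$ ends with lag at most $\bar w$, then (b) at level $i$ gives
$$\|r\|+\Delta_{\mathrm{in}}\le M\rho/8+2B_i\bar w,\tag{4}$$
where $\Delta_{\mathrm{in}}$ is the lag after the inner call. Strong convexity gives $\rho\le\|x_{k+1}-y_k\|+\|r\|/M$. It follows that $\|r\|\le\frac17M\|x_{k+1}-y_k\|+\frac{16}7B_i\bar w$, and so
$$\|r\|^2\le c^2\|x_{k+1}-y_k\|^2+11B_i^2\bar w^2.$$

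Let $\widetilde V_{k+1}$ be $V_{k+1}$ with $z_{k+1}$ replaced by $z_k-a_{k+1}u$. Apply convexity at $x_{k+1}$ towards $x_k$ and $x_f$, with weights $A_k$ and $a_{k+1}$. This yields
$$\begin{aligned}\widetilde V_{k+1}^2-V_k^2&\le2A_{k+1}\langle u,x_{k+1}-y_k\rangle+a_{k+1}^2\|u\|^2\\&\le\frac{A_{k+1}}c\big(\|r\|^2-c^2\|x_{k+1}-y_k\|^2\big)\le\frac{11A_KB_i^2\bar w^2}c.\end{aligned}$$
If the second hold also ends with lag at most $\bar w$, then $V_{k+1}\le\widetilde V_{k+1}+a_{k+1}\bar w$. Therefore, provided the lag bound holds in all iterations before $k$,
$$V_k\le R+\big(11KA_K/c\big)^{1/2}B_i\bar w+A_K\bar w\le R+C_j\bar w/m\le2B_j\bar w/m.\tag{5}$$

We now verify the lag bound in iteration $k$. Since $mA_1\ge4^{-j}/2$, inequality (5) and strong convexity place $x_k$, $z_k$ and $y_k$ within $\varrho=2^{j+2}B_j\bar w/m$ of $x_f$. In particular $\rho\le\varrho$. The bracket in (3) is at most $\bar w+2L\varrho$ for the first hold. By (4), it is at most $M\varrho/8+2B_i\bar w$ for the second.

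Since $32L$ and $M$ are at most $4^jm$, both quantities are at most $8^jB_j\bar w=2^{23j+2}\bar w$. As $30j\ge23j+5$, the lag bound follows and the induction closes. Finally, $\|x_K-x_f\|\le V_K/\sqrt{mA_K}\le2^{-8}(R+C_j\bar w/m)$, which proves (a).

*Part (b).* Let $\phi=f+\frac32m\|\cdot-x_K\|^2$, and let $\rho=\|x_K-x_\phi\|\le\|x_K-x_f\|$. By (b) at level $j-1$,
$$\|\nabla\phi(x')\|+\Delta'\le m\rho/2+2B_{j-1}\bar w.$$
Moreover, $\nabla f(x')=\nabla\phi(x')-3m(x'-x_K)$ and $\|x'-x_K\|\le\rho+\|\nabla\phi(x')\|/(4m)$. Using (a), we obtain
$$\|\nabla f(x')\|+\Delta'\le4m\rho+4B_{j-1}\bar w\le(2^{-5}+2^{-18})mR+(C_j/64+4B_{j-1})w,$$
which implies (b). ∎

Apply (a) with $j=J$ and $f=\ell$. Over one epoch, the quantity $\Phi=R+C_J\Delta/\mu$ obeys $\Phi'\le\Phi/4+3C_J\xi/\mu$. Iterating gives the error bound, since $C_J\le C$.

It remains to count rounds. Let $\mathrm{Solve}_j$ take $\tau T_j$ rounds. Then $T_0=1$ and
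$$T_j=2^{j-i+9}(T_i+60j)+T_{j-1}.$$
Put $t_j=\max_{l\le j}2^{-l}T_l\ge1$. Since $j<2^{i+1}$, we have $t_j\le2^9(t_i+120)+t_j/2$, and hence $t_j\le2^{17}t_{\lfloor\log_2j\rfloor}$. Thus $T_J\le2^J2^{17(\log^*J+1)}$. The epoch length follows from $2^J\le12\sqrt\kappa$ and $\log^*J\le\log^*\kappa+2$. ∎

### A.2 Proof of Theorem 2

Translate and rescale so that $\theta_0=0$, $L=4$ and $\mu=4/\kappa$. We call the $\theta_k$ *queries*, and set
$$q=e^{-1/\tau},\qquad M_k=\sum_{l=1}^kq^{k-l+1}\|\theta_l-\theta_{l-1}\|.$$

We run the optimiser against an adversary. The adversary builds a function $H$ as a maximum of convex Lipschitz *pieces*, starting from $H=-\infty$. The final $H$ defines the loss
$$\ell(\theta)=\tfrac\mu2\|\theta\|^2+\min_p\big\{H(p)+\tfrac12\|p-\theta\|^2\big\}.$$
Write $\mathrm{prox}_H(\theta)$ for the minimising $p$. Then $\nabla\ell(\theta)=\mu\theta+\theta-\mathrm{prox}_H(\theta)$. The map $\mathrm{id}-\mathrm{prox}_H$ is 1-Lipschitz, so A1 holds.

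Steps 1–4 construct $H$ and the answers $g_k$. Step 5 constructs a sampler that produces these answers.

#### Step 1: Stretches

A *fresh vector* is a unit vector chosen orthogonal to all queries and all fresh vectors so far. A function *depends on* a subspace if it factors through the orthogonal projection onto that subspace.

The adversary divides the rounds into consecutive *stretches*. It sees each query before assigning it to a stretch. To open a stretch, it picks $\gamma>0$ and a convex Lipschitz function $\lambda$ depending on the span $\mathcal E$ of the existing fresh vectors. For each round $k$ in the stretch, let $(z_k,\alpha_k)$ minimise
$$\max\big\{H(\theta_k-z),\ \lambda(\theta_k-z)-\sqrt\gamma\,\alpha\big\}+\tfrac12\|z\|^2+\tfrac12\alpha^2\qquad\text{over }(z,\alpha)\in\mathcal E\times\mathbb R.$$

To close the stretch, the adversary picks a fresh vector $\eta$ and adds the piece $\lambda+\sqrt\gamma\langle\eta,\cdot\rangle$ to $H$. For the resulting $H$,
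$$p_k:=\mathrm{prox}_H(\theta_k)=\theta_k-z_k-\alpha_k\eta,\qquad0\le\alpha_k\le\sqrt\gamma.$$
The point $p_k$ is orthogonal to all later fresh vectors.

Suppose the point $\theta_k$ was first queried in round $l\le k$, and let $\eta$ be the vector of that round's stretch. The adversary answers
$$g_k=\begin{cases}\mu\theta_k+z_l&\text{if that stretch is still open},\\ \mu\theta_k+z_l+(\alpha_l-3M_k)_+\,\eta&\text{otherwise}.\end{cases}\tag{6}$$
No answer uses a vector that has not yet been chosen.

#### Step 2: Strategies

An *$(n,\Lambda)$-strategy* receives a *base* $\lambda$, of the kind allowed in Step 1, and a *margin* $\delta>0$. It handles the next $n$ rounds by stretches that add pieces $\lambda+h_1,\lambda+h_2,\dots$. Each $h_i$ is convex and depends on the span of the fresh vectors picked by the strategy.

Put $h=\max_ih_i$. We require the following properties for all sequences of queries, even if the strategy is interrupted early. An interruption closes the open stretch.

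- **(P1)** Some $w$ in that span satisfies $\|w\|^2\le\Lambda/\delta$ and $h(sw)\le-s$ for all $s\ge0$. In particular, $h(0)\le0$.
- **(P2)** If round $k$ lies in the $i$th stretch, then $h_i(p_k)\ge-\delta$, and $h_i(p_k)\ge h_{i'}(p_k)$ for all $i'>i$.
- **(P3)** Each stretch either has at most $\tau$ rounds, or satisfies $\sqrt\gamma\le M_k$ in each of its rounds.

Property (P1) will keep the minimiser close, (P2) will keep earlier answers valid, and (P3) will let the sampler hide $\eta$.

A single stretch with $\gamma=\delta$ satisfies (P1) and (P2) with $\Lambda=1$ and $w=-\eta/\sqrt\delta$, whatever its length. In particular, a $(\tau,1)$-strategy exists.

Strategies can be concatenated. Run $r$ copies in turn, with margins $\delta/r$ and bases $\lambda-i\delta/r$ for $0\le i<r$, and add their orthogonal vectors $w$. This gives an $(rn,r^2\Lambda)$-strategy. Property (P2) holds between different copies because a later copy has $h(p_k)=h(0)\le0$.

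Concatenation preserves $\Lambda/n^2$, and by itself leads to the classical $\sqrt\kappa$ bound. The next lemma reduces this ratio by the factor $0.7$.

**Lemma A.2.** *Suppose an $(n,\Lambda)$-strategy exists with $\Lambda\ge1$, and let $K=10^4\lceil e^{200n/\tau}\rceil$. Then a $(100Kn,\,7000K^2\Lambda)$-strategy exists.*

*Proof.* The definition is invariant under scaling lengths by $c$ and function values by $c^2$. It therefore suffices to treat the margin $\delta=53K$. Pick a fresh vector $v$ and put $t(x)=\langle v,x\rangle/\sqrt K$.

*The ceiling.* We maintain a number $\omega$ and a bounded non-increasing function $u:(0,\infty)\to[\frac12,\infty)$. Initially $\omega=2$ and $u\equiv\frac12$. For real $t$, write $\bar t=\max\{t,1\}$ and define
$$U(t)=\int_0^{\bar t}\frac{\mathrm ds}{u(s)},\qquad W(t)=U(t)-t-\omega.$$
The function $U$ is convex with slopes in $[0,2]$, so $W$ is convex and 1-Lipschitz. We call $W$ the *ceiling*. Initially $W(0)=0$, and the ceiling will only decrease. Since $1-1/u\le\frac38(u-\frac12)$ for all $u>0$,
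$$W\ge-\omega-\tfrac38\int_0^\infty\big(u(s)-\tfrac12\big)\,\mathrm ds.\tag{7}$$

*A visit.* Divide the rounds into $K$ *visits* of $100n$ rounds each. Consider a visit with first round $k_0$, and put $b=\max\{t(\theta_{k_0}),1\}$. For $0\le i\le100$, define $a_i$ by
$$\int_0^b\big(a_i-u(s)\big)_+\,\mathrm ds=10+i.$$
The left side is convex in $a_i$ and vanishes at $0$. Hence $a_{i+1}/a_i\le(11+i)/(10+i)\le1.1$.

Let $u_i$ equal $\max\{u,a_i\}$ on $(0,b]$ and $u$ elsewhere. This function is non-increasing, and it equals $a_i>\frac12$ just to the left of $b$. Define $U_i$ from $u_i$ as above, and put
$$W_i(t)=U_i(t)-t-\omega-\tfrac i{10},\qquad\lambda_i(t)=U_i(b)+\frac{\bar t-b}{a_i}-t-\omega-\tfrac i{10}.$$
The function $\lambda_i$ is convex and 1-Lipschitz. The tangent inequality at $b$ gives $\lambda_i\le W_i\le W$.

For $i<100$, put $\gamma_i=a_{i+1}^{-2}$. Wherever $u_i\ne u_{i+1}$, both are at most $a_{i+1}$. Since $\int(u_{i+1}-u_i)=1$, it follows that $U_i(b)-U_{i+1}(b)\ge\gamma_i$. The slopes of $U_{i+1}$ and the number $1/a_i$ are at most $2$, and $4/50\le1/10$. Therefore
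$$\lambda_i(t)-\gamma_i\ge W_{i+1}(t)\qquad\text{whenever }|\bar t-b|\le\tfrac1{50}.\tag{8}$$

During the visit we make the following *calls*.

1. For $i=0,\dots,99$, run the given strategy with base $\lambda+\lambda_i\circ t$ and margin $\gamma_i$.
2. If a query satisfies $|t(\theta_k)-t(\theta_{k_0})|>1/100$, interrupt these calls before answering it. Handle the rest of the visit by a single stretch with base $\lambda+W_{100}\circ t$ and margin $1$.

At the end of the visit, replace $u$ by $u_{100}$ and $\omega$ by $\omega+11$. The ceiling then becomes $W_{100}-1$.

*Verification of (P3).* The stretches in item 1 inherit (P3). In item 2, the parameter has travelled at least $\sqrt K/100$ within the last $100n$ rounds. Hence $M_k\ge q^{100n}\sqrt K/100\ge1$ throughout that stretch.

*Verification of (P2).* Each visit adds $110$ to the integral in (7). The ceiling therefore never falls below $-2-11K-\frac38\cdot110K\ge-53K$.

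While the strategy runs, $H$ is $K^{-1/2}$-Lipschitz in the direction $v$. Since $\theta_k-p_k\in\partial H(p_k)$, we get $|t(p_k)-t(\theta_k)|\le1/K$. Thus (8) applies at $t(p_k)$ in every round handled by item 1.

By (8) and property (P2) of call $i$, the piece of round $k$ has value at least $\lambda(p_k)+W_{i+1}(t(p_k))$ at $p_k$. In item 2, the same holds with $W_{100}-1$ in place of $W_{i+1}$. This proves the first part of (P2).

Every later call has a base that is at most this lower bound at $p_k$. Its own function satisfies $h(p_k)=h(0)\le0$. Its pieces therefore do not exceed the piece of round $k$ at $p_k$. Later pieces of the same call are covered by that call's property (P2).

*Verification of (P1).* Index the calls by $\iota$, and let $w_\iota$ be their vectors from (P1). Put $\sigma_\iota=1/a_i$ for call $i$ in item 1, and $\sigma_\iota=2$ in item 2. The function of $t$ in the base of call $\iota$ is at most $0$ at $t=0$, and has slopes at most $\sigma_\iota-1$. Set
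$$w=\sqrt K\,v+\sum_\iota\sigma_\iota w_\iota.$$
At $sw$, every piece of call $\iota$, with $\lambda$ subtracted, is at most $(\sigma_\iota-1)s-\sigma_\iota s=-s$. By orthogonality and $a_{i+1}/a_i\le1.1$,
$$\|w\|^2\le K+K(100\cdot1.21\,\Lambda+4)\le126K\Lambda.$$
Since $53\cdot126\le7000$, property (P1) holds. ∎

#### Step 3: Iterating the lemma

Let $m_0=1$ and $m_{j+1}=10^6m_j\lceil e^{200m_j}\rceil$. Lemma A.2 gives a $(\tau m_j,\,0.7^jm_j^2)$-strategy for every $j$. Choose the largest $j$ with $m_j^2\le\kappa/24$.

For every $l$ we have $400m_{l+1}\le2^{400m_l}$, and $\log^*400=4$. Also $\kappa<24m_{j+1}^2\le2^{400m_{j+1}}$. Hence $j\ge\log^*\kappa-6$. In the other direction, $m_{l+1}\ge2^{m_l}$ gives $j\le\log^*\kappa$.

Concatenate as many copies as possible subject to $\Lambda\le\kappa/24$. This gives an $(n,\Lambda)$-strategy with
$$1\le\Lambda\le\frac1{6\mu},\qquad n\ge\frac\tau2\sqrt{\frac\kappa{24}}\;0.7^{-j/2}\ge\frac{\tau\sqrt\kappa}{30}\,2^{\frac14\log^*\kappa}.\tag{9}$$
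Each round involves one query and at most $j+1$ fresh vectors. The assumed dimension therefore leaves room for all fresh vectors, including one more at the end.

#### Step 4: The loss

Put $S=1+\lceil\bar k/n\rceil$, $\delta_s=3^{-s}$ and $\bar\mu=\mu/(1+\mu)$. We run phases $s=0,\dots,S-1$, where phase $s$ has margin $\delta_s$ and an affine base $A_s$, with $A_0\equiv3$.

Phase $0$ is a single stretch containing round $0$, closed before that round is answered. Each later phase runs the strategy (9), and we stop after round $\bar k$. Let $h^s$ and $w_s$ be the function and vector of phase $s$ in (P1).

After phase $s$, let $x_s$ be the point of least norm in $\{h^s\le-3\delta_s\}$. It lies in the span of that phase's fresh vectors, and
$$\bar\mu\|x_s\|^2\le\bar\mu\|3\delta_sw_s\|^2\le\tfrac32\delta_s.$$
Define the next base by
$$A_{s+1}(x)=A_s(x)-2\delta_s-\bar\mu\langle x_s,x-x_s\rangle.$$

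Slater's condition holds by (P1), so there is a multiplier $c_s\ge0$ with
$$-\bar\mu\langle x_s,x-x_s\rangle\le c_s\big(h^s(x)+3\delta_s\big)\qquad\text{for all }x.$$
Taking $x=6\delta_sw_s$ gives $3\delta_sc_s\le\bar\mu\|x\|^2/4\le\frac32\delta_s$, so $c_s\le\frac12$. Consequently,
$$A_{s+1}\le A_s+h^s\ \text{ where }h^s\ge-\delta_s,\qquad A_{s+1}\le A_s\ \text{ where }h^s\le0.\tag{10}$$
Finally, add the piece $A_S+\sqrt{3\bar\mu\delta_S}\,\langle\eta_\star,\cdot\rangle$ with $\eta_\star$ fresh. This completes $H$.

*The gradients at the queries.* Let round $k$ belong to phase $s$. By (P2), later pieces of the same phase do not raise $H(p_k)$. For $s'>s$ we have $h^{s'}(p_k)\le0$. By (10), all pieces added after phase $s$ are then at most $A_s(p_k)+h^s(p_k)$ at $p_k$.

Thus $H(p_k)$ never changes after the stretch closes, while $H$ can only increase elsewhere. The point $p_k$ remains the proximal point of $\theta_k$, and
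$$\nabla\ell(\theta_k)=\mu\theta_k+z_k+\alpha_k\eta.$$

We claim that $\alpha_k\le3M_k$ for $k\ge1$. By (P3), only stretches with at most $\tau$ rounds need attention. Let $l$ be the round just before such a stretch. Then $\eta$ is orthogonal to $\theta_l-p_l$, and so
$$\alpha_k=\big\langle\eta,(\theta_k-p_k)-(\theta_l-p_l)\big\rangle\le\|\theta_k-\theta_l\|\le q^{-\tau}M_k\le3M_k.$$
Both cases of (6) can now be written as
$$g_k=\nabla\ell(\theta_k)-\min\{\alpha,3M_k\}\,\eta,\tag{11}$$
where $(\alpha,\eta)$ belongs to the first query of the point $\theta_k$.

*The minimiser.* Put
$$p_\star=\sum_{s<S}x_s-\sqrt{3\delta_S/\bar\mu}\;\eta_\star.$$
By orthogonality, $A_s(p_\star)=3\delta_s$ and $h^s(p_\star)\le-3\delta_s$. At $p_\star$, the last piece therefore equals $0$ and all the others are at most $0$. The gradient of the last piece is $-\bar\mu p_\star$, so $-\bar\mu p_\star\in\partial H(p_\star)$.

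It follows that $\mathrm{prox}_H((1-\bar\mu)p_\star)=p_\star$. Since $\mu(1-\bar\mu)=\bar\mu$, we obtain $\theta_\star=(1-\bar\mu)p_\star\ne0$.

Now $\bar\mu\|p_\star\|^2\le\frac32\sum_{s<S}\delta_s+3\delta_S\le3$, and $\theta_{\bar k}$ is orthogonal to $\eta_\star$. Hence
$$\frac{\|\theta_{\bar k}-\theta_\star\|}{\|\theta_\star\|}\ge\frac{|\langle\eta_\star,p_\star\rangle|}{\|p_\star\|}\ge3^{-S/2}\ge\tfrac13e^{-\bar k/n}.$$
With (9), this is the required bound.

#### Step 5: The sampler

Fix an odd integer $r>\bar k$, and take the state space $\Theta^r$ with norm $|x|_1=\sum_{i=1}^r\|x^{(i)}\|$. Let $\mathsf S$ shift the $r$ components cyclically, and put $\mathsf J\theta=(\theta,0,\dots,0)$. For $\varsigma>0$ and a standard Gaussian vector $Z$, let $P_\theta$ be the transition
$$x\mapsto\mathsf J\theta+q\,\mathsf S(x-\mathsf J\theta)+\varsigma\sqrt{1-q^2}\,Z.$$
Its invariant law is $\pi_\theta=\mathcal N(\mathsf J\theta,\varsigma^2I)$. Since $r$ is odd, $\mathsf S$ is a rotation, so $\mathsf S=e^{-\mathsf Q}$ for a skew-symmetric $\mathsf Q$. Thus $P_\theta$ is the time-one kernel of
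$$\mathrm dX_t=-(\tau^{-1}I+\mathsf Q)(X_t-\mathsf J\theta)\,\mathrm dt+\varsigma\sqrt{2/\tau}\,\mathrm dB_t.$$

In the norm $|\cdot|_1$, this kernel contracts $W_1$ by the factor $q$, and $W_1(\pi_\theta,\pi_{\theta'})\le\|\theta-\theta'\|$. Starting from $\nu_0=\pi_0$ and following the queries, we have $\nu_k=\mathcal N(\mathsf J\theta_k+y_k,\varsigma^2I)$, where
$$y_k=-\sum_{l=1}^k(q\mathsf S)^{k-l+1}\mathsf J(\theta_l-\theta_{l-1}),\qquad|y_k|_1=M_k.$$

For each queried point $\theta$, define the 3-Lipschitz function $\varphi_\theta(y)=-\min\{\alpha,3|y|_1\}\eta$, with $(\alpha,\eta)$ as in (11). We now correct it for the Gaussian noise.

Let $\mathcal Y=\{y_0,\dots,y_{\bar k}\}$, which contains $0$ and does not depend on $\varsigma$. Fix bounded Lipschitz functions $\chi_y$, for $y\in\mathcal Y$, that equal $1$ at $y$ and vanish on the rest of $\mathcal Y$. We seek $\widetilde\varphi_\theta=\varphi_\theta+\sum_yc_{\theta,y}\chi_y$ such that
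$$\mathbb E\,\widetilde\varphi_\theta(y+\varsigma Z)=\varphi_\theta(y)\qquad\text{for all }y\in\mathcal Y.$$
This is a finite linear system for the vectors $c_{\theta,y}$. As $\varsigma\to0$, its matrix tends to the identity and its right-hand side tends to zero. For small $\varsigma$ it therefore has a solution for which every $\widetilde\varphi_\theta$ is 4-Lipschitz.

Put $\widetilde\varphi_\theta=0$ at points that were not queried, and define
$$F(\theta,x)=\nabla\ell(\theta)+\widetilde\varphi_\theta(x-\mathsf J\theta).$$
The equation at $y=0$ gives $\mathbb E_{\pi_\theta}F(\theta,X)=\nabla\ell(\theta)$. Assumption A2 holds with $D(\theta,\nu)=4W_1(\nu,\pi_\theta)$. By (11), $G_{\nu_k}(\theta_k)=g_k$ for all $k\le\bar k$. The optimiser is deterministic, so on this fixed problem it makes exactly the queries it made against the adversary. ∎

### A.3 Proof of Theorem 3

Index the parameter updates by $n$, and put $q=e^{-T/\tau}$ and $R=e^{rT}$. The mean of the sampler relaxes exponentially towards $\sqrt\beta\,\theta$. Hence, for some $\bar q\in[q,1)$ determined by the averaging weights,
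$$g_n=h\theta_n+\beta\bar q\sum_{l=1}^nq^{n-l}(\theta_l-\theta_{l-1}).$$

Differentiate the recursion with respect to $\theta_0$ at $0$. The linearised sequence starts at $\theta_0=1$ and is $O(R^{-n})$. Its generating function $\hat\theta(\zeta)=\sum_n\theta_n\zeta^n$ is therefore holomorphic for $|\zeta|<R$.

The states $(\theta,0)$ are fixed under zero input, so the linearised optimiser satisfies $\hat\theta-(1-\zeta)^{-1}=-K\hat g$. Here $K$ is a real rational function, independent of $(h,\beta)$, with $K(0)=0$. Convergence forces $K\not\equiv0$. With $\psi=1/K$, we obtain
$$1-(1-\zeta)\hat\theta(\zeta)=\frac h{\psi(\zeta)+h+\beta c(\zeta)},\qquad c(\zeta)=\bar q\,\frac{1-\zeta}{1-q\zeta}.$$
Thus $\psi(1)=0$, and the denominator has no zero in $|\zeta|<R$ for any admissible $(h,\beta)$.

Taking $\beta=0$ shows that $\psi$ omits $[-L,-\mu]$ in this disc. Hence $\Phi=(\psi+\mu)/(\psi+L)$ is holomorphic there and omits $(-\infty,0]$, with $\Phi(0)=1$ and $\Phi(1)=1/\kappa$. Its principal square root has positive real part and is real on the real axis. Harnack's inequality gives, for $0\le a\le b<R$,
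$$\max\Big\{\frac{\Phi(a)}{\Phi(b)},\frac{\Phi(b)}{\Phi(a)}\Big\}^{1/2}\le\frac{(R+b)(R-a)}{(R-b)(R+a)}.$$

The choice $(a,b)=(0,1)$ yields $rT\le R-1\le2/(\sqrt\kappa-1)\le3/\sqrt\kappa$, which is the first bound.

Now put $b=(1+R)/2$. Since $R\le1.52$, Harnack's inequality with $a=1$ gives $\Phi\le5/\kappa$ on $[1,b]$. Therefore $0<\psi+\mu\le7\mu$ on this interval.

For $\zeta\in(1,b]$ with $\zeta<1/q$, we have $c(\zeta)<0$. Since $\psi+\mu+\beta c$ cannot vanish for any $\beta\in[0,L]$, it follows that $|c(\zeta)|<7/\kappa$. As $c$ has a pole at $1/q$, this forces $b<1/q$, and then
$$\frac{q(R-1)}{2(1-q)}\le|c(b)|<\frac7\kappa.$$
This proves the second bound.

The two consequences follow because $(e^{T/\tau}-1)/T$ increases with $T$. For the last one, use the first bound when $T\ge\frac\tau2\log\kappa$ and the second otherwise. ∎

## B Verifying the assumptions

### B.1 Wasserstein convergence

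Suppose that, for some metric on the sampler space, $F(\theta,\cdot)$ is $L_F$-Lipschitz and
$$W_1(\nu P_\theta^\tau,\nu_\theta)\le\tfrac12W_1(\nu,\nu_\theta),\qquad W_1(\nu_\theta,\nu_{\theta'})\le L_\nu\|\theta-\theta'\|.$$
The triangle inequality then gives A2 with $D=L_FW_1(\nu,\nu_\theta)$ and any $L\ge L_FL_\nu$.

This covers the unstable example of Zhang and Akyildiz (2026, Appendix B.1), for which $\mu=L=1$. Theorem 1 therefore gives exponential convergence of the mean-field system on that example.

### B.2 Uniformly ergodic samplers

Let $b_n(\theta,z)=G_{\delta_zP_\theta^{n\tau}}(\theta)-\nabla\ell(\theta)$ be the bias after $n\tau$ steps from $z$. Suppose that, for all $n\ge0$, we have $\|b_n\|\le\sigma4^{-n}$ and $b_n(\cdot,z)$ is $2^{-n}L$-Lipschitz. Neither log-concavity nor reversibility is required. Define
$$D(\theta,\nu)=\sup_{n\ge0}2^n\Big\|\int b_n(\theta,z)\,\nu(\mathrm dz)\Big\|.$$
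Assumption A2 holds because applying $P_\theta^\tau$ replaces $b_n$ by $b_{n+1}$.

For A3, conditional independence of the particles gives
$$\mathbb E\sup_{n\ge0}4^n\Big\|\int b_n\,\mathrm d(\nu'-\nu P_\theta^\tau)\Big\|^2\le\sum_{n\ge0}\frac{4^n\,16^{-n}\sigma^2}N=\frac{4\sigma^2}{3N}.$$
Hence A3 holds with $\xi=2\sigma/\sqrt N$, and the particle term in Theorem 1 is at most $C\sigma/(\mu\sqrt N)$ in every epoch.
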